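\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\md}{\mathrm{d}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Spm}{\Sigma^{\pm}}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{hypo}{Hypothesis}[section]
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\theoremstyle{remark}
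\newtheorem{rmq}{Remark}[section]

\title{Convergence rates for the explicit approximate controllability of the Schr\"odinger equation with a polarizability term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\hrule
\begin{abstract}
We study the Schr\"odinger equation with dipolar and polarizability terms on a smooth bounded domain of any dimension. Under coupling and non-resonance assumptions weaker than those of Morancey, we associate to every $H^2$ initial state one explicit bounded control for which the solution converges to the ground state, up to a phase, strongly in $H^2$. We then obtain a rate with no spectral assumption. Among the potential and the two moments, fix any one function and add independent random Fourier series to the other two. If these series have polynomially decaying coefficients, then almost surely the convergence is polynomial in $H^s$ for $s<2$, uniformly on bounded sets of $H^2$. For suitable $C^\infty$ series it is polynomial up to an iterated logarithm in the exponent. The proof rests on small divisor estimates for multiplicative potentials. Conversely, for a residual set of $H^2$ initial states, no bounded control gives a rate faster than polynomial.
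\end{abstract}
\hrule

\section{Introduction}

\subsection{Main results}
\label{sect_main}

Let $D\subset\R^m$, $m\geq 1$, be a bounded connected open set with smooth boundary. The wave function of a particle confined in $D$ and driven by an electric field of amplitude $u(t)\in\R$ obeys
\begin{equation}
\label{syst}
\left\{
\begin{aligned}
&i\partial_t\psi=(-\Delta+V(x))\psi+u(t)Q_1(x)\psi+u(t)^2Q_2(x)\psi,\quad x\in D,\\
&\psi_{|\partial D}=0,\qquad \psi(0,\cdot)=\psi^0 .
\end{aligned}
\right.
\end{equation}
The potential $V$, the dipolar moment $Q_1$ and the polarizability moment $Q_2$ belong to $C^3(\overline D,\R)$. We write $\lag\cdot,\cdot\rag$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(D,\C)$, $S$ for its unit sphere, and $\XX:=S\cap H^2\cap H^1_0$. For $u\in L^2_{loc}$, system (\ref{syst}) has a unitary propagator, and $\psi\in C^0([0,+\infty),\XX)$ when $\psi^0\in\XX$ (see \cite[Proposition 1.1]{Mo}; the fixed point argument only needs $C^2$ coefficients).

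For $a\in\R$, let $H_a:=-\Delta+V+aQ_2$, with domain $H^2\cap H^1_0$. Its eigenvalues are $\lambda_{1,a}<\lambda_{2,a}\leq\dots$, and $(\phi_{k,a})_{k\geq1}$ is an associated orthonormal basis of real eigenfunctions. With $\phi:=\phi_{1,0}$, the target is
\[
\CC:=\{c\phi\,;\,c\in\C,\ |c|=1\}.
\]
For $N\geq2$, the couplings and the distance to resonance are measured by
\begin{align*}
b(a,N)&:=\min\Big\{1,\ \min_{2\leq k\leq N}\ \max_{j\in\{1,2\}}|\lag Q_j\phi_{1,a},\phi_{k,a}\rag|\Big\},\\
d(a,N)&:=\min\Big\{1,\ \min_{k,p,q}|\lambda_{q,a}-\lambda_{p,a}-\lambda_{k,a}+\lambda_{1,a}|\Big\},
\end{align*}
where the last minimum is over $2\leq k\leq N$ and $1\leq p,q\leq N$ with $(p,q)\neq(1,k)$. We call $a$ \emph{admissible} if $d(a,N)>0$ and $b(a,N)>0$ for all $N$. The first condition makes the spectrum simple, so that the second does not depend on the basis.

\begin{hypo}
\label{hypo}
At least one real number $a$ is admissible.
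\end{hypo}

\begin{rmq}
Items \textit{i)} and \textit{iii)} of \cite[Hypotheses 1.1]{Mo} say exactly that $a=0$ is admissible. Item \textit{ii)}, which allows $Q_1$ to miss only finitely many couplings, is not needed here.
\end{rmq}

Under Hypothesis \ref{hypo}, all but countably many $a$ are admissible (Lemma \ref{lem_adm}). We fix admissible numbers $a_n\in(0,n^{-2}]$, $n\geq2$, and set
\begin{equation}
\label{param}
\begin{gathered}
M_n:=\frac{n}{b(a_n,n)},\qquad N_n:=\lceil M_n^{100m}\rceil,\qquad
\tau_n:=\frac{N_nM_n^{200}}{a_n\,d(a_n,N_n)},\\
\varepsilon_n:=\tau_n^{-130},\qquad T_2:=0,\qquad T_{n+1}:=T_n+(n-1)\tau_n .
\end{gathered}
\end{equation}
These numbers do not depend on $\psi^0$. No attempt is made to optimize the exponents.

On $[T_n,T_{n+1})$ the control consists of $n-1$ pulses of length $\tau_n$, indexed by $k=2,\dots,n$. Pulse $k$ starts at $t_{n,k}:=T_n+(k-2)\tau_n$ and depends on two coordinates of $z:=\psi(t_{n,k})$, which we write as
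\begin{equation}
\label{angles}
\lag z,\phi_{1,a_n}\rag=\zeta e^{i\theta_1}\cos\vartheta,\qquad
\lag z,\phi_{k,a_n}\rag=\zeta e^{i\theta_k}\sin\vartheta ,
\end{equation}
with $\zeta\geq0$ and $\vartheta\in[0,\pi/2]$. Undetermined angles are set to $0$. Let $j\in\{1,2\}$ be the first index that maximizes the modulus of $g:=\lag Q_j\phi_{1,a_n},\phi_{k,a_n}\rag$. For $0\leq t<\tau_n$, define
\begin{gather}
\label{defv}
v(t):=-\frac{2\vartheta}{g\tau_n}\sin\big((\lambda_{k,a_n}-\lambda_{1,a_n})t+\theta_1-\theta_k\big),\\
\label{defab}
(\alpha,\beta):=
\begin{cases}
\big(v,\sqrt{2(a_n-v^2)}\big)&\text{if }j=1,\\
\big(0,\sqrt{2(a_n+v)}\big)&\text{if }j=2,
\end{cases}\\
\label{defu}
u(t_{n,k}+t):=\alpha(t)+\beta(t)\sin\Big(\frac{t}{\varepsilon_n}\Big).
\end{gather}
By (\ref{param}), the amplitude of $v$ is at most $a_n/2$. Hence $a_n\leq\beta^2\leq3a_n$, and $|u|\leq2/n\leq1$ on $[T_n,T_{n+1})$. As in \cite{Mo}, the control can be computed beforehand from $\psi^0$ and applied in open loop.

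\begin{theo}
\label{theo_conv}
Assume that Hypothesis \ref{hypo} holds. There exists $C>0$ such that, for every $\psi^0\in\XX$, the solution of (\ref{syst}) with the control (\ref{defu}) satisfies
\begin{equation}
\label{est_conv}
\dist_{H^s}(\psi(t),\CC)\leq C\|\psi^0\|_{H^2}\,n^{-(2-s)/m}
\end{equation}
for all $s\in[0,2]$, $n\geq2$ and $t\geq T_n$. Moreover, $\dist_{H^2}(\psi(t),\CC)\to0$ as $t\to+\infty$.
\end{theo}

\begin{rmq}
In \cite[Theorem 1.1]{Mo}, the initial state satisfies $\Delta\psi^0\in H^2\cap H^1_0$ and is not orthogonal to $\phi$, the exponent $s$ is less than $2$, the control changes with the required accuracy, and this accuracy is guaranteed on a bounded time interval which is not estimated. Theorem \ref{theo_conv} removes these restrictions. The control keeps the oscillating form used there, but with different amplitudes $\alpha,\beta$ and with a frequency that depends on $n$.
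\end{rmq}

The growth of $T_n$ is governed by the small divisors $b$ and $d$. Our main result bounds it for almost every system, in the following sense. Choose $\ell$ with $\overline D\subset(-\pi\ell,\pi\ell)^m$. The functions
\[
e_l(x):=\cos\Big(\frac{l\cdot x}{\ell}-\frac\pi4\Big),\qquad l\in\Z^m,
\]
form a real orthogonal basis of the $L^2$ space of this cube. Let $r:[2,+\infty)\to[m+4,+\infty)$ be nondecreasing and satisfy, for some $C_0\geq1$,
\begin{equation}
\label{cond_r}
r\big(x^{r(x)}\big)\leq C_0\,r(x),\qquad\forall x\geq2 .
\end{equation}
Given $\rho_0\in(0,1]$, and with $|l|:=\max_i|l_i|$, we set
\begin{equation}
\label{defXi}
\rho(x):=\rho_0\,x^{-r(x)},\qquad \Xi:=\sum_{l\in\Z^m}\rho(2+|l|)\,\xi_l\,e_l ,
\end{equation}
where the $\xi_l$ are independent and uniformly distributed on $[-1,1]$. The $C^3$ norm of $\Xi$ is at most $C\rho_0$. If $r$ is constant, then $\Xi\in C^j$ for every integer $j<r-m$. If $r(x)=m+4+\log\log(x+1)$, then (\ref{cond_r}) holds with $C_0=2$ and $\Xi\in C^\infty$.

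\begin{theo}
\label{theo_rate}
Let $V,Q_1,Q_2\in C^3(\overline D,\R)$ be arbitrary. Leave any one of these three functions unchanged, and add independent copies of $\Xi$ to the other two. There exists $\kappa>0$, depending only on $m$ and $C_0$, such that the following holds almost surely for the resulting system. All the numbers $a_n=n^{-2}$ are admissible, and there exists $C>0$ such that, for every $\psi^0\in\XX$, the solution of (\ref{syst}) with the control (\ref{defu}) converges to $\CC$ in $H^2$ and satisfies
\begin{equation}
\label{est_rate}
\dist_{H^s}(\psi(t),\CC)\leq C\|\psi^0\|_{H^2}\;t^{-\kappa(2-s)/r(t)^3},\qquad\forall s\in[0,2],\ \forall t\geq2 .
\end{equation}
In particular, if $r$ is constant, the rate is polynomial in $H^s$ for every $s<2$.
\end{theo}

\begin{rmq}
One may keep $V=0$ on a ball, although the non-resonance assumption of \cite{Mo} then fails. One may instead keep $Q_2=0$, which is the usual bilinear equation, or $Q_1=0$.
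\end{rmq}

\begin{rmq}
If $\psi$ solves the equation with the control $u$ on $[0,T]$, then $\overline\psi(T-\cdot)$ solves it with $u(T-\cdot)$. Apply (\ref{est_rate}) with $s=0$ to $\psi^0$ and to $\overline{\psi^1}$, and concatenate the first control with the reverse of the second. For constant $r$, it follows that almost surely any $\psi^0\in\XX$ can be steered to any $\psi^1\in\XX$, up to a phase and an $L^2$ error $\delta$, with $|u|\leq1$ and in a time polynomial in $(\|\psi^0\|_{H^2}+\|\psi^1\|_{H^2})/\delta$.
\end{rmq}

The last result shows that, for constant $r$, only the value of the positive constant $\kappa/r^3$ can be improved in (\ref{est_rate}).

\begin{theo}
\label{theo_lower}
Let $V,Q_1,Q_2\in C^3(\overline D,\R)$. There is a residual subset of $\XX$, for the $H^2$ topology, such that for every $\psi^0$ in this subset, every $u\in L^\infty((0,+\infty),\R)$, every $s\in[0,2]$ and every $\mu>12(2-s)$,
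\[
\limsup_{t\to+\infty}\ t^{\mu}\dist_{H^s}(\psi(t),\CC)=+\infty .
\]
\end{theo}

\subsection{A review of previous results}

For $Q_2=0$, the theorem of Ball, Marsden and Slemrod \cite{BMS} rules out exact controllability in $\XX$. In dimension one, exact controllability is recovered in smaller spaces: see Beauchard and Laurent \cite{BL} and, with a polarizability term, Morancey and Nersesyan \cite{MN}. Theorem \ref{theo_lower} can be seen as a quantitative counterpart of the obstruction of \cite{BMS}.

In any dimension, approximate controllability was obtained by geometric methods in \cite{CMSB,BCCS} and by Lyapunov methods in \cite{N1,N2}. Nersesyan \cite{N2} and Mason and Sigalotti \cite{MS} showed that it is generic. Beauchard and Nersesyan \cite{BN} stabilized the ground state for the weak $H^2$ topology. These results do not bound the time from above in terms of the accuracy.

Oscillating controls of the form (\ref{defu}) were introduced for the polarizability model by Coron, Grigoriu, Lefter and Turinici \cite{CGLT} in finite dimension, and were extended to (\ref{syst}) by Morancey \cite{Mo}. The closest later work is that of Boussa\"id, Caponigro and Chambrion \cite{BCC2}. They prove approximate controllability in Sobolev-type norms for possibly unbounded moments, and they allow general chains of non-degenerate transitions, whereas we only use transitions from the ground state. Their controls are explicit for transfers between eigenstates. For such transfers in the bilinear case, time estimates are due to Chambrion \cite{Ch} and, in dimension one, to Duca \cite{Du}. Chambrion and Mendico \cite{ChM} recently studied control times for finite-dimensional systems of growing size. We know of no earlier polynomial rate for bounded scalar controls, uniform on bounded sets of $H^2$, in arbitrary dimension.

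Several ingredients of our construction are borrowed. Emptying the levels one at a time by two-level rotations is classical in finite dimension (see e.g.\ \cite{SGRR}), and Proposition \ref{prop_rwa} is a variant of the rotating wave estimates of \cite{Ch}. A small static perturbation is used to remove degeneracies in \cite{BCMR,BM}, and the analyticity argument of Lemma \ref{lem_adm} follows \cite{CMSB,MS}. Our Lyapunov functions are truncations of the leading term of the one in \cite{N1,BN}. Bounding Sobolev norms by the $L^1$ norm of the control is the point of view of \cite{BCC1}.

The main new ingredient is the estimate of $d(a,N)$. Almost sure non-resonance bounds are familiar in normal form theory, for potentials in dimension one and for convolution potentials on tori (see Bambusi and Gr\'ebert \cite{BG}). There the eigenfunctions are known, at least asymptotically. For multiplicative potentials in higher dimension, even the spacing between consecutive eigenvalues is delicate: for continuum Anderson models, Dietlein and Elgart \cite{DE} bound the probability of a small spacing by negative powers of its logarithm. For the model (\ref{defXi}) we obtain power bounds, using the concavity of sums of eigenvalues and a high-frequency expansion of their second derivatives.

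\subsection{Structure of this article}

Section \ref{sect_av} introduces the Lyapunov functions and describes the action of one pulse on the averaged system. Section \ref{sect_appro} carries this description over to (\ref{syst}). Theorem \ref{theo_conv} follows in Section \ref{sect_result}. Section \ref{sect_div} contains the small divisor estimates and the proof of Theorem \ref{theo_rate}. Theorem \ref{theo_lower} is proved in Section \ref{sect_lower}.

\section{Study of the averaged system}
\label{sect_av}

\subsection{Spectral and functional setting}

\begin{lemme}
\label{lem_adm}
Under Hypothesis \ref{hypo}, all but countably many $a\in\R$ are admissible.
\end{lemme}

\begin{proof}
By Rellich's theorem \cite[Theorem VII.3.9]{K}, there are real-analytic maps $a\mapsto(\mu_k(a),\chi_k(a))$ such that $H_a\chi_k=\mu_k\chi_k$ and $(\chi_k(a))_{k\geq1}$ is an orthonormal basis for each $a$. Label them in increasing order at an admissible value. The lowest eigenvalue is always simple, so the set where $\mu_1(a)=\lambda_{1,a}$ is open and closed, and equals $\R$. Admissibility thus amounts to the nonvanishing of the functions
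\[
\mu_q-\mu_p-\mu_k+\mu_1\quad\text{and}\quad|\lag Q_1\chi_1,\chi_k\rag|^2+|\lag Q_2\chi_1,\chi_k\rag|^2,
\]
for $k\geq2$ and $(p,q)\neq(1,k)$. These are countably many analytic functions, and none of them is identically zero.
\end{proof}

Adding a constant to $V$ only changes the global phase, so we assume from now on that $V\geq1+|Q_2|$. In Sections \ref{sect_av} to \ref{sect_result}, the constants $c,C>0$ depend only on $D,V,Q_1,Q_2$.

Let $a\in[0,1]$ and $H:=H_a\geq1$. The index $a$ is omitted when it is fixed. By the min-max principle and Weyl's law,
\begin{equation}
\label{weyl}
c\,k^{2/m}\leq\lambda_k\leq C\,k^{2/m}.
\end{equation}
Set $\|f\|_s:=\|H^{s/2}f\|$ for $s\in\R$, and $X^s:=D(H^{s/2})$ for $s\geq0$. For $s\in[0,2]$, the norms associated with different values of $a$ are uniformly equivalent and dominate the $H^s$ norm. If $s\neq1/2$, they are equivalent to it on $X^s$. Moreover $X^{1/4}=H^{1/4}(D)$ (see \cite{Fu}). Since $[H,W]f=-2\nabla W\cdot\nabla f-(\Delta W)f$, we get for $f\in X^2$
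\begin{equation}
\label{comm}
\|[H,W]f\|\leq C\|W\|_{C^2}\|f\|_1,\qquad
\|[H,W]f\|_{1/4}\leq C\|W\|_{C^3}\|f\|_{5/4}.
\end{equation}

Let $K\geq1$. A unitary operator $U$ is called \emph{$K$-regular} if it preserves $X^2$, if
\[
\|Uf\|_s\leq K\|f\|_s\quad(0\leq s\leq2),\qquad\|[H,U]f\|_{1/4}\leq K\|f\|_{5/4}
\]
for all $f\in X^2$, and if the same is true of $U^*$.

\begin{lemme}
\label{lem_reg}
Let $W\in L^1((0,\tau),C^3(\overline D,\R))$ and $w:=1+\int_0^\tau\|W\|_{C^3}\,\md t$. For $t,t'\in[0,\tau]$, the propagator $U(t,t')$ of $i\partial_t\psi=(H+W(t))\psi$ satisfies $\|U(t,t')f\|_s\leq Cw^s\|f\|_s$ for $0\leq s\leq2$, and it is $Cw^3$-regular.
\end{lemme}

\begin{proof}
Let $f\in X^2$ and $\psi(t):=U(t,t')f$. By (\ref{comm}),
\[
\Big|\frac{\md}{\md t}\|\psi\|_1^2\Big|=|\lag[H,W]\psi,\psi\rag|\leq C\|W\|_{C^2}\|\psi\|_1\|f\|,
\]
so $\|\psi(t)\|_1\leq Cw\|f\|_1$. Duhamel's formula for $H\psi$ reads
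\begin{equation}
\label{duhamel}
[H,U(t,t')]f=-i\int_{t'}^tU(t,\sigma)[H,W(\sigma)]U(\sigma,t')f\,\md\sigma .
\end{equation}
It gives $\|\psi(t)\|_2\leq Cw^2\|f\|_2$, and the bound in $X^s$ follows by interpolation. Inserting this bound and (\ref{comm}) in (\ref{duhamel}), we obtain $\|[H,U(t,t')]f\|_{1/4}\leq Cw^{1/4}\,w\,w^{5/4}\|f\|_{5/4}$. Finally, $U(t,t')^*=U(t',t)$.
\end{proof}

\subsection{A family of Lyapunov functions}

Let $P_a$ be the orthogonal projection onto $\phi_{1,a}^\perp$. For $L\geq0$, define
\[
\Phi_L(\lambda):=\frac{\lambda^2}{\lambda+L}=\lambda-L+\frac{L^2}{\lambda+L},\qquad
\LL_{a,L}(\psi):=\|\Phi_L(H_a)P_a\psi\|^2 .
\]
The choice $L=0$ controls the $H^2$ norm:
\begin{equation}
\label{equivH2}
c\|\psi\|_{H^2}^2\leq1+\LL_{a,0}(\psi)\leq C\|\psi\|_{H^2}^2,\qquad\forall\psi\in\XX .
\end{equation}
Large values of $L$ measure the part of this norm carried by high frequencies. They will give the strong convergence, so the estimates below have to be uniform in $L$.

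\begin{lemme}
\label{lem_a}
For $a\in[0,1]$, $L\geq0$ and $\psi\in X^2$, we have $\|P_a-P_0\|\leq Ca$ and $|\LL_{a,L}(\psi)-\LL_{0,L}(\psi)|\leq Ca\|\psi\|_2^2$.
\end{lemme}

\begin{proof}
The first eigenvalue is simple, so $\lambda_{1,a}$ and $P_a$ are analytic in $a$, hence Lipschitz on $[0,1]$. The resolvent identity gives $\|\Phi_L(H_a)-\Phi_L(H_0)\|\leq2a\|Q_2\|_\infty$. Since $\Phi_L$ is $1$-Lipschitz and
\[
\Phi_L(H_a)P_a=\Phi_L(H_a)-\Phi_L(\lambda_{1,a})(1-P_a),
\]
we get $\|\Phi_L(H_a)P_a-\Phi_L(H_0)P_0\|\leq Ca$, and the result follows.
\end{proof}

The next lemma turns an approximation in $L^2$ into an approximation of all the Lyapunov functions, with no additional regularity on the state.

\begin{lemme}
\label{lem_transfer}
Let $U$ and $\tilde U$ be $K$-regular, with $\|(U-\tilde U)f\|\leq\delta\|f\|_2$ for all $f\in X^2$. Then, for all $L\geq0$ and $\psi\in X^2$,
\[
|\LL_{a,L}(U\psi)-\LL_{a,L}(\tilde U\psi)|\leq CK^2\delta^{1/18}\|\psi\|_2^2 .
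\]
\end{lemme}

\begin{proof}
We may assume that $0<\delta\leq1$ and $\|\psi\|_2=1$. Let $\Phi:=\Phi_L(H)$. The operator $J:=L(H+L)^{-1}$ is a contraction of each $X^s$, and
\[
Z:=[\Phi,U]=[H,U]-J[H,U]J .
\]
Thus $\|Zf\|_{1/4}\leq2K\|f\|_{5/4}$. Consider on $X^2$ the form
\begin{align*}
q_U(f,h)&:=\lag\Phi Uf,\Phi Uh\rag-\lag\Phi f,\Phi h\rag\\
&\phantom{:}=\lag U^*Zf,\Phi h\rag+\lag\Phi f,U^*Zh\rag+\lag Zf,Zh\rag .
\end{align*}
As $\|\Phi h\|_{-1/4}\leq\|h\|_{7/4}$, we have $|q_U(f,h)|\leq8K^2\|f\|_{7/4}\|h\|_{7/4}$.

Let $E\geq1$ and $f:=\mathbf 1_{[1,E]}(H)\psi$. Then $\|\psi-f\|_{7/4}\leq E^{-1/8}$, so
\[
|q_U(\psi,\psi)-q_U(f,f)|\leq16K^2E^{-1/8}.
\]
Also $\|Uf\|_{9/4}=\|UHf+[H,U]f\|_{1/4}\leq2KE^{1/8}$. Both estimates hold for $\tilde U$ as well. Interpolation between $L^2$ and $X^{9/4}$ gives $\|(U-\tilde U)f\|_2\leq4K(\delta E)^{1/9}$, whence
\[
|q_U(f,f)-q_{\tilde U}(f,f)|\leq8K^2(\delta E)^{1/9}.
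\]
With $E=\delta^{-1/2}$, we obtain $\big|\|\Phi U\psi\|^2-\|\Phi\tilde U\psi\|^2\big|\leq40K^2\delta^{1/18}$. Finally, $\LL_{a,L}(h)=\|\Phi h\|^2-\Phi_L(\lambda_1)^2|\lag h,\phi_1\rag|^2$, and the values of the last term at $U\psi$ and $\tilde U\psi$ differ by at most $2\lambda_1^2\delta$.
\end{proof}

\subsection{Effect of one pulse}
\label{sect_pulse}

Here and in Section \ref{sect_appro}, we fix a pulse $(n,k)$ and its initial state $z\in\XX$. Time is counted from the start of the pulse. We drop the index $n$ and write $H=H_{a_n}$, $b=b(a_n,n)$, $d=d(a_n,N_n)$ and $Q=Q_j$. By (\ref{param}), (\ref{defv}) and (\ref{weyl}),
\begin{equation}
\label{sizes}
\int_0^\tau|v|\,\md t\leq\frac\pi b,\qquad\max\Big(n,\frac1b\Big)\leq M\leq\tau,\qquad\frac{\lambda_k}{b}\leq CM^2,\qquad\lambda_N\geq cM^{200}.
\end{equation}
The amplitudes (\ref{defab}) satisfy $\alpha Q_1+(\alpha^2+\frac12\beta^2)Q_2=aQ_2+vQ$. Averaging (\ref{syst}) over the fast oscillation therefore gives
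\begin{equation}
\label{syst_av}
i\partial_t\psi_{av}=(H+v(t)Q)\psi_{av}.
\end{equation}
Let $U_{av}(t)$ be the propagator of (\ref{syst_av}) from time $0$.

Set $\omega:=\lambda_k-\lambda_1$ and $\theta:=\frac\pi2+\theta_1-\theta_k$, so that $v(t)=\frac{2\vartheta}{g\tau}\cos(\omega t+\theta)$. Define a self-adjoint operator $\Omega$ by
\[
\Omega\phi_1:=\vartheta e^{-i\theta}\phi_k,\qquad\Omega\phi_k:=\vartheta e^{i\theta}\phi_1,\qquad\Omega\phi_p:=0\quad(p\neq1,k),
\]
and let $R(t):=e^{-itH}e^{-it\Omega/\tau}$. By (\ref{angles}), the coordinates of $e^{-it\Omega/\tau}z$ along $\phi_1$ and $\phi_k$ are
\[
\zeta e^{i\theta_1}\cos\big(\vartheta(1-t/\tau)\big)\quad\text{and}\quad\zeta e^{i\theta_k}\sin\big(\vartheta(1-t/\tau)\big).
\]
Hence, for $t\in[0,\tau]$,
\begin{equation}
\label{rotation}
|\lag R(t)z,\phi_p\rag|\leq|\lag z,\phi_p\rag|\quad\forall p\geq2,\qquad\lag R(\tau)z,\phi_k\rag=0 .
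\end{equation}

\begin{prop}
\label{prop_rwa}
For $t\in[0,\tau]$ and $f\in X^2$, we have $\|(U_{av}(t)-R(t))f\|\leq CM^{-198}\|f\|_2$. Moreover, $U_{av}(t)$ and $R(t)$ are $CM^4$-regular.
\end{prop}

\begin{proof}
Let $\Pi$ be the projection onto the first $N$ modes. Since $\|(1-\Pi)f\|\leq\lambda_N^{-1}\|f\|_2$, we may assume that $f=\Pi f$. As $k\leq N$, the vector $y(t):=e^{-it\Omega/\tau}f$ satisfies $y=\Pi y$ and $\|y\|_2\leq C\lambda_k\|f\|_2$. Set $Z(t):=e^{itH}U_{av}(t)$ and $Q(t):=e^{itH}Qe^{-itH}$. We must bound $\|Z(t)^*y(t)-f\|$. We have
\[
\frac{\md}{\md t}(Z^*y)=iZ^*v(1-\Pi)Q(t)y+iZ^*\Gamma'y,
\]
where
\[
\Gamma(t):=\int_0^t\Pi\Big(v(\sigma)Q(\sigma)-\frac\Omega\tau\Big)\Pi\,\md\sigma .
\]
Multiplication by $Q$ is bounded on $X^2$. So the first term contributes at most $C\lambda_k(b\lambda_N)^{-1}\|f\|_2\leq CM^{-198}\|f\|_2$.

For $p,q\leq N$, the function $v(t)\lag Q(t)\phi_p,\phi_q\rag$ is a sum of two exponentials, with frequencies $\lambda_q-\lambda_p\mp\omega$ and amplitudes at most $C/(b\tau)$. The frequency vanishes for $(p,q)=(1,k)$ with the sign $-$, and for $(p,q)=(k,1)$ with the sign $+$. These two constant terms are exactly the nonzero entries of $\Omega/\tau$. All other frequencies have modulus at least $d$. Thus $\|\Gamma(t)\|\leq CN/(b\tau d)$.

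Since $\|(Z^*)'\|\leq C|v|$ and $\|y'\|\leq\pi\|f\|/(2\tau)$, an integration by parts bounds the contribution of the second term by $CN(b^2\tau d)^{-1}\|f\|\leq CM^{-198}\|f\|$.

By Lemma \ref{lem_reg}, $U_{av}(t)$ is $Cb^{-3}$-regular. The operator $e^{-it\Omega/\tau}-1$ has norm at most $2$, takes its values in $\operatorname{Span}(\phi_1,\phi_k)$ and vanishes on the orthogonal complement. Hence $R(t)$ is $C\lambda_k^2$-regular. We conclude with (\ref{sizes}).
\end{proof}

\section{Approximation by averaging}
\label{sect_appro}

Let $U(t)$ be the propagator of (\ref{syst}) during the pulse. The state $z$ is fixed, so the control is a given function of time and $U(t)$ is linear.

\begin{lemme}
\label{lem_avg}
For $t\in[0,\tau]$ and $f\in X^2$, we have $\|(U(t)-U_{av}(t))f\|\leq C\varepsilon\tau^4\|f\|_2$. Moreover, $U(t)$ and $U_{av}(t)$ are $C\tau^3$-regular.
\end{lemme}

\begin{proof}
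The Hamiltonian of (\ref{syst}) is $H+vQ+W_\varepsilon$, where
\[
W_\varepsilon(t):=\beta\sin\Big(\frac t\varepsilon\Big)(Q_1+2\alpha Q_2)-\frac{\beta^2}{2}\cos\Big(\frac{2t}{\varepsilon}\Big)Q_2 .
\]
The functions $vQ$ and $W_\varepsilon$ are uniformly bounded in $C^3$, so Lemma \ref{lem_reg} gives the regularity.

From $|v'|\leq\lambda_ka/2$ and $\beta\geq\sqrt a$, we get $|\alpha'|+|\beta'|\leq C\lambda_k\leq C\tau$. An integration by parts then shows that $\Gamma_\varepsilon(t):=\int_0^tW_\varepsilon\,\md\sigma$ satisfies $\|\Gamma_\varepsilon(t)\|_{C^2}\leq C\varepsilon\tau^2$. As multiplication operators commute,
\[
\frac{\md}{\md t}\Big(U^*(1-i\Gamma_\varepsilon)U_{av}f\Big)=U^*\big([H,\Gamma_\varepsilon]+W_\varepsilon\Gamma_\varepsilon\big)U_{av}f .
\]
By (\ref{comm}) and Lemma \ref{lem_reg}, the right-hand side has norm at most $C\varepsilon\tau^3\|f\|_1$. Integrating over $[0,t]$ gives $\|U(t)^*U_{av}(t)f-f\|\leq C\varepsilon\tau^4\|f\|_1$.
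\end{proof}

\begin{prop}
\label{prop_pulse}
For $t\in[0,\tau]$ and $L\geq0$,
\begin{gather}
\label{pulse1}
\|U(t)z-R(t)z\|\leq Cn^{-3}\|z\|_{H^2},\\
\label{pulse2}
\LL_{a_n,L}(U(t)z)\leq\LL_{a_n,L}(z)+Cn^{-3}\|z\|_{H^2}^2 .
\end{gather}
\end{prop}

\begin{proof}
Since $\varepsilon\tau^4=\tau^{-126}$, estimate (\ref{pulse1}) follows from Proposition \ref{prop_rwa} and Lemma \ref{lem_avg}. Next, apply Lemma \ref{lem_transfer} to the pairs $(U,U_{av})$ and $(U_{av},R)$. This gives
\[
|\LL_{a_n,L}(U(t)z)-\LL_{a_n,L}(R(t)z)|\leq C\big(\tau^6\tau^{-7}+M^8M^{-11}\big)\|z\|_2^2\leq Cn^{-3}\|z\|_2^2 .
\]
By (\ref{rotation}), $\LL_{a_n,L}(R(t)z)\leq\LL_{a_n,L}(z)$, and (\ref{pulse2}) follows.
\end{proof}

\section{Explicit approximate controllability}
\label{sect_result}

There are $n-1$ pulses in $[T_n,T_{n+1}]$, so the errors of Proposition \ref{prop_pulse} are summable over the whole half-line.

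\begin{proof}[Proof of Theorem \ref{theo_conv}]
Let $R_0:=\|\psi^0\|_{H^2}\geq1$.

\textit{First step: bound in $H^2$.} By (\ref{equivH2}) and (\ref{pulse2}), each pulse in $[T_n,T_{n+1}]$ multiplies $1+\LL_{a_n,0}$ by at most $1+Cn^{-3}$. Hence $\|\psi(t)\|_{H^2}\leq C\|\psi(T_n)\|_{H^2}$ on this interval. Summing (\ref{pulse2}) and using Lemma \ref{lem_a} with $a_n\leq n^{-2}$, we obtain
\[
\LL_{0,L}(\psi(t))\leq\LL_{0,L}(\psi(T_n))+Cn^{-2}\|\psi(T_n)\|_{H^2}^2,\qquad\forall t\in[T_n,T_{n+1}].
\]
The product $\prod_n(1+Cn^{-2})$ converges, so the case $L=0$ gives $\|\psi(t)\|_{H^2}\leq CR_0$ for all $t\geq0$. It follows that
\begin{equation}
\label{tight}
\LL_{0,L}(\psi(t))\leq\LL_{0,L}(\psi(T_n))+\frac{CR_0^2}{n},\qquad\forall t\geq T_n,\ \forall L\geq0 .
\end{equation}

\textit{Second step: decay in $H^s$.} Consider on $[T_n,T_{n+1}]$ the quantity
\[
\eta_k:=\Big(\sum_{p=2}^k|\lag\psi(t_{n,k}+\tau_n),\phi_{p,a_n}\rag|^2\Big)^{1/2},\qquad\eta_1:=0 .
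\]
By (\ref{rotation}) and (\ref{pulse1}), $\eta_k\leq\eta_{k-1}+CR_0n^{-3}$. Thus $\eta_n\leq CR_0n^{-2}$. By (\ref{weyl}) and the first step, the modes $p>n$ have total norm at most $CR_0n^{-2/m}$. Therefore
\[
\|P_{a_n}\psi(T_{n+1})\|\leq CR_0n^{-2/m}.
\]
Again by (\ref{rotation}) and (\ref{pulse1}), $\|P_{a_n}\psi(t)\|\leq\|P_{a_n}\psi(T_n)\|+CR_0n^{-2}$ on $[T_n,T_{n+1}]$. Combining these two estimates, the first one at rank $n-1$, with Lemma \ref{lem_a}, we get
\[
\|P_0\psi(t)\|\leq CR_0n^{-2/m},\qquad\forall t\geq T_n ,
\]
the case $n=2$ being trivial. Take the norms $\|\cdot\|_s$ associated with $a=0$. Interpolation gives $\|P_0\psi(t)\|_s\leq CR_0n^{-(2-s)/m}$. For $\psi\in\XX$, we have $1-|\lag\psi,\phi\rag|\leq\|P_0\psi\|$, so $\dist_{H^s}(\psi,\CC)\leq C\|P_0\psi\|_s$. This proves (\ref{est_conv}).

\textit{Third step: convergence in $H^2$.} Since $\lambda\leq\Phi_L(\lambda)+L$,
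\[
\|P_0\psi\|_2\leq\LL_{0,L}(\psi)^{1/2}+L\|P_0\psi\| .
\]
By (\ref{tight}) and the second step, for all $n$ and $L$,
\[
\limsup_{t\to+\infty}\|P_0\psi(t)\|_2^2\leq\LL_{0,L}(\psi(T_n))+\frac{CR_0^2}{n}.
\]
As $L\to+\infty$, the first term on the right tends to $0$ by dominated convergence. Letting then $n\to+\infty$ ends the proof.
\end{proof}

\section{Small divisors and convergence rate}
\label{sect_div}

In this section $H=-\Delta+\VV$, where $\VV\geq1$ ranges over a fixed bounded subset of $C^3(\overline D,\R)$. After adding a deterministic constant to $V$, this covers the operators $H_a$, $a\in[0,1]$, of Theorem \ref{theo_rate} for all values of the random coefficients. The eigenelements of $H$ are $(\lambda_j,\phi_j)$, with $\phi_j$ real and $\phi_1>0$.

The integer $N$ is larger than a deterministic threshold, so that multiplicative constants can be absorbed in powers of $N$. The letter $A$ denotes a positive exponent that depends only on $m$ and may change from line to line.

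\subsection{Deterministic estimates}

By (\ref{weyl}) and the elliptic $L^p$ and Schauder estimates \cite{GT},
\begin{equation}
\label{elliptic}
\lambda_j+\|\phi_j\|_{C^3(\overline D)}\leq N^A,\qquad\forall j\leq N+1 .
\end{equation}
The ground state is uniformly bounded in $C^1(\overline D)$, so it is at least $|D|^{-1/2}$ at a point uniformly far from $\partial D$. Harnack's inequality and Hopf's barrier argument \cite{GT} then give, uniformly in $\VV$,
\begin{equation}
\label{hopf}
\phi_1(x)\geq c\dist(x,\partial D).
\end{equation}
Let $\TT$ be the unit ball of $C^1_c(D,\R)$. For $\nu\geq2$, let $I_\nu:=\{l\in\Z^m\,;\,2+|l|\leq\nu\}$, a set with at most $(2\nu)^m$ elements. For each $W\in\TT$, the Fej\'er means of its periodic extension provide real numbers $w_l$ with
\begin{equation}
\label{fejer}
\Big\|W-\sum_{l\in I_\nu}w_le_l\Big\|_\infty\leq C\nu^{-1/2},\qquad|w_l|\leq2 .
\end{equation}

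\begin{lemme}
\label{lem_prod}
There exists $A_1=A_1(m)$ such that the following holds with $\nu:=N^{A_1}$. If $1\leq j<k\leq N+1$ and $h$ is one of the functions $(\phi_j+i\phi_k)^2$ and $\phi_1\phi_k$, then $|\int_De_lh|\geq1/\nu$ for some $l\in I_\nu$.
\end{lemme}

\begin{proof}
Choose $x$ with $|\phi_k(x)|\geq|D|^{-1/2}$. By (\ref{elliptic}), $\dist(x,\partial D)\geq N^{-A}$. In both cases $|h(x)|\geq N^{-A}$, using (\ref{hopf}) in the second one. As $|\nabla h|\leq N^A$, a bump function supported in a ball of radius $N^{-A}$ around $x$ gives $W\in\TT$ with $|\int Wh|\geq N^{-A}$. Since $\|h\|_{L^1}\leq2$, we can apply (\ref{fejer}) with a large power of $N$. We find $l\in I_{N^A}$ with $|\int e_lh|\geq N^{-A}$.
\end{proof}

We now show that a resonance between four eigenvalues cannot be flat to second order with respect to the potential. For $\gamma\in(0,1]$, consider the gap condition
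\begin{equation}
\label{gap}
\lambda_{j+1}-\lambda_j\geq\gamma,\qquad\forall j\leq N ,
\end{equation}
and set $Y:=N/\gamma$.

\begin{lemme}
\label{lem_four}
There exists $A_2=A_2(m)$ such that the following holds with $\nu:=Y^{A_2}$. Assume (\ref{gap}), and let $2\leq k,p<q\leq N$. Denote by $f'$ and $f''$ the first two differentials of $f:=\lambda_1+\lambda_q-\lambda_k-\lambda_p$ with respect to $\VV$. Then there are $l,l'\in I_\nu$ such that
\[
|f'(e_l)|+|f''(e_l,e_{l'})|\geq2/\nu .
\]
\end{lemme}

\begin{proof}
Write $\Spm h_j:=h_1+h_q-h_k-h_p$, and set $F:=\Spm\phi_j^2$ and $G:=\Spm|\nabla\phi_j|^2$. Let $\Pi_j$ be the projection onto $\phi_j$. Let $\RR_j$ be the inverse of $H-\lambda_j$ on $\phi_j^\perp$, extended by $\RR_j\phi_j=0$. Then $\|\RR_j\|\leq1/\gamma$, and perturbation theory gives
\begin{equation}
\label{diff}
f'(W)=\int_DWF,\qquad f''(W,W')=-2\,\Spm\lag\RR_j(W\phi_j),W'\phi_j\rag .
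\end{equation}
We first bound from below
\[
\sigma:=\sup_{W\in\TT}\big(|f'(W)|+|f''(W,W)|\big).
\]

\textit{First step: $F$ and $G$ cannot both be small.} For small $\eta>0$, the set $D_\eta:=\{x\in D\,;\,\dist(x,\partial D)>\eta\}$ is connected, and $\|w\|\leq C\eta\|\nabla w\|$ for every $w\in H^1_0$ vanishing on $D_\eta$. The positive and negative parts of $\phi_q$ are nonzero and satisfy $\|\nabla\phi_q^\pm\|^2\leq\lambda_q\|\phi_q^\pm\|^2$. Hence, for $\eta=N^{-A}$, the function $\phi_q$ takes both signs in $D_\eta$ and vanishes at some $x_0\in D_\eta$. Consider
\begin{align*}
E&:=\Spm(\lambda_2-\lambda_j)\phi_j^2\\
&\phantom{:}=(\lambda_2-\lambda_1)\phi_1^2+(\lambda_k-\lambda_2)\phi_k^2+(\lambda_p-\lambda_2)\phi_p^2-(\lambda_q-\lambda_2)\phi_q^2 .
\end{align*}
By (\ref{hopf}), $E(x_0)\geq\gamma\phi_1(x_0)^2\geq Y^{-A}$. As $|\nabla E|\leq N^A$, there is $\chi\in C_c^\infty(D,\R)$ with $\|\chi\|_{C^4}\leq1$ and $\int\chi^2E\geq Y^{-A_3}$, where $A_3=A_3(m)$. The eigenvalue equations give
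\[
E=\tfrac12\Delta F-(\VV-\lambda_2)F-G .
\]
Multiplying by $\chi^2$, integrating by parts and using (\ref{diff}), we obtain
\begin{equation}
\label{step1}
Y^{-A_3}\leq\Big|\int_D\chi^2G\Big|+N^A\sigma .
\end{equation}

\textit{Second step: $f''$ detects $G$.} Fix $j\in\{1,k,p,q\}$, a coordinate $x_\iota$ and $\mu\geq1$, and write $\partial:=\partial/\partial x_\iota$. In this step, the constants implied by $O(\cdot)$ are at most $Y^A$ and do not depend on $\mu$. Define
\[
\RR:=e^{-i\mu x_\iota}\RR_je^{i\mu x_\iota},\qquad\Pi:=e^{-i\mu x_\iota}\Pi_je^{i\mu x_\iota},\qquad\MM:=-2i\mu\partial+H-\lambda_j .
\]
The operators $\RR$ and $\Pi$ are self-adjoint. Let $h\in H^2$ have compact support in $D$. The relation $\RR_j(H-\lambda_j)=1-\Pi_j$ becomes
\begin{equation}
\label{resolv}
\mu^2\RR h=h-\Pi h-\RR\MM h .
\end{equation}
For $w\in H^2\cap H^1_0$, two integrations by parts in $x_\iota$ give
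\[
|\lag e^{i\mu x_\iota}h,w\rag|\leq C\mu^{-2}\|h\|_{H^2}\|Hw\|.
\]
We apply this with $w=\phi_j$, and with $w$ in the range of $\RR_j$. Since $\|H\RR_j\|\leq1+\lambda_j/\gamma$, we get
\begin{equation}
\label{osc}
\|\RR h\|+\|\Pi h\|=O(\mu^{-2})\|h\|_{H^2}.
\end{equation}

Let $y:=\chi\phi_j$. The three functions $y$, $\partial y$ and $(H-\lambda_j)y=-2\nabla\chi\cdot\nabla\phi_j-(\Delta\chi)\phi_j$ have compact support, and their $H^2$ norms are $O(1)$ by (\ref{elliptic}). If $h$ and $h'$ are among them, then $\|\MM h\|=O(\mu)$, and (\ref{resolv}), (\ref{osc}) give
\[
\mu^2\lag\RR h,h'\rag=\lag h,h'\rag-\lag\Pi h,h'\rag-\lag\MM h,\RR h'\rag=\lag h,h'\rag+O(\mu^{-1}).
\]
Expanding $\MM y$, we deduce that $\lag\RR\MM y,\MM y\rag=4\|\partial y\|^2+O(\mu^{-1})$. As $y$ is real, $\lag\partial y,y\rag=0$. Using (\ref{resolv}) twice, we thus find
\begin{align*}
\mu^4\lag\RR y,y\rag
&=\mu^2\|y\|^2-\mu^2\|\Pi y\|^2-\lag\MM y,y\rag+\lag\MM y,\Pi y\rag+\lag\RR\MM y,\MM y\rag\\
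&=\mu^2\|y\|^2-\lag(H-\lambda_j)y,y\rag+4\|\partial y\|^2+O(\mu^{-1})\\
&=\int_D\big(\mu^2\chi^2-|\nabla\chi|^2-4\chi\partial^2\chi\big)\phi_j^2+4\int_D\chi^2(\partial\phi_j)^2+O(\mu^{-1}).
\end{align*}

Apply $\Spm$ to this identity. The operators $\RR_j$ are real and symmetric, so by (\ref{diff}) the left-hand side becomes
\[
-\frac{\mu^4}{2}\big(f''(W_1,W_1)+f''(W_2,W_2)\big),\qquad W_1:=\chi\cos(\mu x_\iota),\quad W_2:=\chi\sin(\mu x_\iota).
\]
Its modulus is at most $C\mu^6\sigma$. The first integral on the right becomes a value of $f'$, of modulus at most $C\mu^2\sigma$. Summing over $\iota$, we obtain
\begin{equation}
\label{step2}
\Big|\int_D\chi^2G\Big|\leq C\mu^6\sigma+Y^A\mu^{-1}.
\end{equation}

\textit{Third step: conclusion.} Take for $\mu$ a power of $Y$ such that the last term of (\ref{step2}) is at most $\frac12Y^{-A_3}$. Then (\ref{step1}) gives $\sigma\geq Y^{-A}$. By (\ref{diff}), $|f'(W)|\leq4\|W\|_\infty$ and $|f''(W,W')|\leq8\gamma^{-1}\|W\|_\infty\|W'\|_\infty$. So (\ref{fejer}) implies, for every $\nu'\geq2$,
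\[
\sigma\leq\frac{C}{\gamma\sqrt{\nu'}}+C(\nu')^{2m}\max_{l,l'\in I_{\nu'}}\big(|f'(e_l)|+|f''(e_l,e_{l'})|\big).
\]
We choose for $\nu'$ a power of $Y$ that makes the first term at most $\sigma/2$, and then $A_2$ large enough.
\end{proof}

\subsection{Probabilistic estimates}

We return to the random system of Theorem \ref{theo_rate}. For $a\in(0,1]$, let $\GG(a,N,\gamma)$ be the event that $H_a$ satisfies (\ref{gap}).

\begin{prop}
\label{prop_proba}
For $N$ large enough, $a\in(0,1]$ and $\gamma,\delta\in(0,1]$, we have, with $Y=N/\gamma$,
\begin{align}
\label{proba1}
1-\PP\big(\GG(a,N,\gamma)\big)&\leq\frac{N^A\,\gamma}{a\,\rho(N^A)},\\
\label{proba2}
\PP\big(\GG(a,N,\gamma)\cap\{d(a,N)<\delta\}\big)&\leq\frac{Y^A\,\delta^{1/3}}{a\,\rho(Y^A)},\\
\label{proba3}
\PP\big(b(a,N)<\delta\big)&\leq\frac{N^A\,\delta}{\rho(N^A)}.
\end{align}
\end{prop}

\begin{proof}
At least one of $V$ and $Q_2$ is random, and we select one that is. Given $l\in I_\nu$, freeze all the random variables except the coefficient $\xi_l$ of this function. The potential $V+aQ_2$ then has the form
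\begin{equation}
\label{line}
\VV_0+te_l,\qquad t\text{ uniform on }[-w,w],\qquad a\rho(\nu)\leq w\leq1 .
\end{equation}

\noindent\emph{Proof of (\ref{proba1}).} Let $\nu:=N^{A_1}$, $h:=4\gamma\nu$ and $j\leq N$. By Ky Fan's principle \cite{F}, the sum $\Lambda_j(\VV):=\lambda_1+\dots+\lambda_j$ is the minimum of $\sum_{i\leq j}\lag Hy_i,y_i\rag$ over orthonormal families $(y_i)$ in $H^2\cap H^1_0$. It is therefore concave and $j$-Lipschitz on $L^\infty(D,\R)$. In particular,
\[
\Theta_{j,l}(\VV):=2\Lambda_j(\VV)-\Lambda_j(\VV+he_l)-\Lambda_j(\VV-he_l)\geq0 .
\]
Along the line (\ref{line}), $\Theta_{j,l}=\varphi(t)-\varphi(t-h)$, where
\[
\varphi(t):=\Lambda_j(\VV_0+te_l)-\Lambda_j(\VV_0+(t+h)e_l),\qquad|\varphi|\leq jh.
\]
So $\int_{-w}^w\Theta_{j,l}\,\md t\leq2jh^2$, and Markov's inequality gives
\begin{equation}
\label{markov}
\PP(\Theta_{j,l}\geq2\gamma)\leq\frac{8N\nu^2\gamma}{a\rho(\nu)}.
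\end{equation}

Assume now that $\lambda_{j+1}-\lambda_j<\gamma$. The two eigenvalues of the quadratic form $y\mapsto\int e_ly^2$ on the real span of $\phi_j$ and $\phi_{j+1}$ differ by $|\int e_l(\phi_j+i\phi_{j+1})^2|$. By Lemma \ref{lem_prod}, there are $l\in I_\nu$ and unit vectors $y_\pm$ in this span with $\int e_l(y_+^2-y_-^2)\geq1/\nu$. Use the family $(\phi_1,\dots,\phi_{j-1},y_\mp)$ to bound $\Lambda_j(\VV\pm he_l)$ from above. Adding the two bounds, we get
\[
\Lambda_j(\VV+he_l)+\Lambda_j(\VV-he_l)\leq2\Lambda_j(\VV)+2\gamma-\frac h\nu ,
\]
that is, $\Theta_{j,l}\geq2\gamma$. Summing (\ref{markov}) over $j\leq N$ and $l\in I_\nu$ proves (\ref{proba1}). Letting $\gamma\to0$, we see that the spectrum of $H_a$ is almost surely simple.

\medskip
\noindent\emph{Proof of (\ref{proba2}).} Let $\nu:=Y^{A_2}$ and $\GG:=\GG(a,N,\gamma)$. We may assume that $\delta\leq\min(\gamma,\nu^{-3})$, since otherwise the right-hand side exceeds $1$ for $A$ large. Let $f=\lambda_1+\lambda_q-\lambda_k-\lambda_p$ be one of the at most $N^3$ quantities that define $d(a,N)$. On $\GG$, we have $|f|\geq\gamma$ if $p=1$, and $f\leq-\gamma$ if $p\geq2$ and $q\leq\max(k,p)$. It remains to treat the case $2\leq k,p<q$.

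At a potential $\VV$ satisfying (\ref{gap}), each of the first $N$ eigenvalues extends holomorphically to the complex potentials $\VV+W$ with $\|W\|_\infty<\gamma/2$, and moves there by less than $\gamma/2$ (see \cite[Chapter VII]{K}). By Cauchy's estimates, the second and third differentials of $f$ have norm at most $C\gamma^{-2}$ when $\|W\|_\infty\leq\gamma/4$.

Let $\varphi$ be one of the functions $\VV\mapsto f$ and $\VV\mapsto f'(e_l)$. We claim that, for $l'\in I_\nu$ and $\eta,\mu\in(0,1]$,
\begin{equation}
\label{sublevel}
\PP\big(\GG\cap\{|\varphi|\leq\eta,\ |\varphi'(e_{l'})|\geq\mu\}\big)\leq\frac{C\eta}{a\rho(\nu)\mu^2\gamma^2}.
\end{equation}
Indeed, consider the line (\ref{line}) in the direction $e_{l'}$. Cut $[-w,w]$ into at most $C/(\mu\gamma^2)$ intervals of length at most $c\mu\gamma^2$, with $c$ small. If one of them meets the event, then $\varphi$ is smooth on it and $|\md\varphi/\md t|\geq\mu/2$ throughout. The event then occupies a length at most $4\eta/\mu$ in this interval. Summing and dividing by $2w$ gives (\ref{sublevel}).

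Suppose that $\GG$ holds and $|f|<\delta$. Either $|f'(e_{l'})|\geq\delta^{1/3}$ for some $l'\in I_\nu$, or, by Lemma \ref{lem_four}, there are $l,l'\in I_\nu$ with $|f'(e_l)|\leq\delta^{1/3}$ and $|f''(e_l,e_{l'})|\geq1/\nu$. We apply (\ref{sublevel}) with $(\eta,\mu)=(\delta,\delta^{1/3})$ in the first case and with $(\eta,\mu)=(\delta^{1/3},1/\nu)$ in the second. Summing over $l,l',k,p,q$ proves (\ref{proba2}).

\medskip
\noindent\emph{Proof of (\ref{proba3}).} Let $\nu:=N^{A_1}$. Put $Q:=Q_1$ if $Q_1$ is random, and $Q:=Q_2$ otherwise. By Lemma \ref{lem_prod}, up to a null set, $\{b(a,N)<\delta\}$ is contained in the union over $2\leq k\leq N$ and $l\in I_\nu$ of the events
\[
\Big\{|\lag Q\phi_1,\phi_k\rag|<\delta,\ \ \Big|\int_De_l\phi_1\phi_k\Big|\geq\frac1\nu\Big\}.
\]
Let $\xi_l$ be the random coefficient of index $l$ of $Q$. If $Q=Q_1$, we vary $\xi_l$ alone. If $Q=Q_2$, then $V$ is random, with a coefficient $\xi_l'$, and we vary $\xi_l$ while keeping $\xi_l'+a\xi_l$ fixed. This change of coordinates has Jacobian $1$. In both cases $H_a$ does not change. On a line that meets the event, $\lag Q\phi_1,\phi_k\rag$ is thus an affine function of $\xi_l$, whose slope has modulus at least $\rho(\nu)/\nu$. By Fubini's theorem, the event has probability at most $2\delta\nu/\rho(\nu)$. Summing over $k$ and $l$ proves (\ref{proba3}).
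\end{proof}

\subsection{Growth of the times $T_n$}

\begin{proof}[Proof of Theorem \ref{theo_rate}]
Letting $\delta\to0$ and then $\gamma\to0$ in Proposition \ref{prop_proba} shows that each $a_n=n^{-2}$ is almost surely admissible. So Theorem \ref{theo_conv} applies almost surely, and it remains to bound $T_n$.

Below, $B,B_1,B_2,\dots$ depend only on $m$ and $C_0$, and $r_n:=r(n)$. Define $x_0:=n$ and $x_{i+1}:=x_i^{r(x_i)}$. Then $x_i\geq n^{r_n^i}$, and $r(x_i)\leq C_0^ir_n$ by (\ref{cond_r}). Since $r_n\geq2$, for each $B$ there is $B'$ such that, for $n$ large and $j\in\{0,1,2\}$,
\begin{equation}
\label{rho_iter}
2\leq x\leq n^{Br_n^j}\quad\Longrightarrow\quad\rho(x)\geq n^{-B'r_n^{j+1}} .
\end{equation}
Using (\ref{rho_iter}), we choose the following exponents successively, for $n$ large.
\begin{enumerate}[i)]
\item By (\ref{proba3}), $b(a_n,n)\geq n^{-B_1r_n}$ outside an event of probability at most $n^{-2}$. In that case $N_n\leq\bar N_n:=\lceil n^{B_2r_n}\rceil$, and $\bar N_n$ is deterministic.
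\item By (\ref{proba1}), $\GG(a_n,\bar N_n,n^{-B_3r_n^2})$ holds outside an event of probability at most $n^{-2}$.
\item By (\ref{proba2}), $d(a_n,\bar N_n)\geq n^{-B_4r_n^3}$ outside a further event of probability at most $n^{-2}$.
\end{enumerate}
The function $N\mapsto d(a,N)$ is nonincreasing. By the Borel--Cantelli lemma and (\ref{param}), almost surely $\tau_n\leq n^{B_5r_n^3}$ for $n$ large. Hence there is a random constant $C\geq1$ such that
\[
T_{n+1}\leq Cn^{Br_n^3},\qquad\forall n\geq2 .
\]
Let $t\geq2$, and let $n$ be such that $t\in[T_n,T_{n+1})$. Then $n\leq t$, so $r_n\leq r(t)$ and $n\geq(t/C)^{1/(Br(t)^3)}$. Estimate (\ref{est_conv}) now gives (\ref{est_rate}) with $\kappa:=1/(mB)$.
\end{proof}

\section{A lower bound for bounded controls}
\label{sect_lower}

We show that fast convergence forces the coefficients of $\psi^0$ to decay faster than those of a generic element of $\XX$.

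\begin{proof}[Proof of Theorem \ref{theo_lower}]
Let $H=H_0$. For integers $j\geq1$, the set
\[
\mathcal Z_j:=\big\{\psi^0\in\XX\,;\,|\lag\psi^0,\phi_k\rag|\leq j\lambda_k^{-1-1/j}\ \ \forall k\geq1\big\}
\]
is closed in $\XX$. It has empty interior: adding $3j\lambda_k^{-1-1/j}\phi_k$ with $k$ large and normalizing, one leaves $\mathcal Z_j$ by an arbitrarily small displacement in $H^2$. It thus suffices to prove that $\psi^0\in\bigcup_j\mathcal Z_j$ whenever, for some bounded control, some $s\in[0,2]$ and some $\mu>12(2-s)$,
\[
\dist_{H^s}(\psi(t),\CC)\leq Ct^{-\mu},\qquad\forall t\geq1 .
\]
If $s=1/2$, we decrease it slightly. The $H^s$ norm can then be replaced by $\|\cdot\|_s$.

Choose $p>24$ with $\mu>p(2-s)/2$, and let $\eta:=\frac18-\frac3p>0$. For $k$ large, take $t:=\lambda_k^{1/p}$, and let $U$ be the propagator from $0$ to $t$. By Lemma \ref{lem_reg}, $U$ is $Ct^3$-regular. So, for $f\in X^2$,
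\[
\big|\lambda_k\lag f,U\phi_k\rag-\lag Hf,U\phi_k\rag\big|=|\lag[H,U^*]f,\phi_k\rag|\leq Ct^3\lambda_k^{-1/8}\|f\|_2=C\lambda_k^{-\eta}\|f\|_2 .
\]
The choice $f=\phi$ gives $|\lag\phi,U\phi_k\rag|\leq C\lambda_k^{-1-\eta}$. Letting $f$ vary gives $\|U\phi_k\|_{-2}\leq C\lambda_k^{-1}$, hence $\|U\phi_k\|_{-s}\leq C\lambda_k^{-s/2}$ by interpolation. Choose $c$ of modulus $1$ with $\|\psi(t)-c\phi\|_s\leq Ct^{-\mu}$. Then
\begin{align*}
|\lag\psi^0,\phi_k\rag|=|\lag\psi(t),U\phi_k\rag|
&\leq\|\psi(t)-c\phi\|_s\|U\phi_k\|_{-s}+|\lag\phi,U\phi_k\rag|\\
&\leq C\lambda_k^{-\mu/p-s/2}+C\lambda_k^{-1-\eta}.
\end{align*}
Since $\mu/p+s/2>1$, we get $\psi^0\in\mathcal Z_j$ for $j$ large.
\end{proof}

\section{Conclusion, open problems and perspectives}

Under Hypothesis \ref{hypo}, one explicit bounded control drives any given state of $\XX$ to the ground state in $H^2$. For almost every system in the model (\ref{defXi}) with constant $r$, the $H^s$ error decays like a power of $t$ whose exponent is proportional to $2-s$. Theorem \ref{theo_lower} shows that this form of the rate is optimal on $\XX$ among bounded controls.

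The constants in the upper and lower exponents are far apart, and the parameters (\ref{param}) are too conservative for numerical use. Finding the optimal exponent is an open problem. For our $C^\infty$ random coefficients, the exponent in (\ref{est_rate}) tends slowly to zero, and we do not know whether other controls achieve a polynomial rate.

Finally, the question raised in \cite{Mo} of staying close to the ground state for all large times is answered here by changing the amplitudes and letting the frequency tend to infinity. Whether the averaging approximation holds on an infinite time interval for the fixed-frequency controls of \cite{Mo} is not decided by our results.

\end{document}
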